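\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \Pr {\mathbb{P}}
\def \T {\top}
\def \F {\mathrm{F}}
\def \NC {\mathcal{NC}}
\def \one {\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{The phase diagram of neural collapse\\ in two-layer ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unconstrained features model predicts that within-class variability collapses for all data and all label encodings, and that the class means take their geometry from the encoding. We determine what happens when the features have to be computed by a ReLU layer. For two-layer networks with weight decay and the usual feature penalty, trained on a Gaussian mixture with many classes, we compute the limiting ratio of within-class to between-class variability at every global minimizer. This gives a sharp threshold for neural collapse, below which neurons respond to fragments of classes, and a second sharp threshold above which collapse extends to test data. Both lie in the regime where the samples far outnumber the input dimensions. The encoding acts in the opposite way to the one predicted. Every incoherent encoding, even of polylogarithmic dimension, yields asymptotically a simplex equiangular tight frame, whereas an arbitrarily small fixed correlation between labels can prevent variability collapse.
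\end{abstract}

\begin{IEEEkeywords}
Neural collapse, Class encoding, Phase transition, ReLU networks
\end{IEEEkeywords}

\section{Introduction}

When a classifier is trained long enough, the last-hidden-layer features of each class tend to a single point, and these points form a simplex equiangular tight frame (ETF). This is neural collapse (NC) \cite{Papyan}. Most of its theory concerns the \emph{unconstrained features model} (UFM) \cite{Mixon,Fang}, in which the features are free variables subject to a quadratic penalty \cite{Zhu,Zhou,Tirer}. In this model, with the mean squared error (MSE) loss, Massion, Makhlouf and Massart \cite{Massion} proved that variability collapse holds for every label encoding. They conjectured that, for balanced data, the class means form a shifted simplex ETF exactly when the labels do.

The UFM contains no inputs. It therefore cannot tell which datasets lead to NC, whether NC extends to unseen data (experiments suggest that it often does not \cite{Hui}), or whether a network can produce the geometry that an encoding calls for.

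Several works go beyond the UFM. Approximate NC has been proved for networks ending in at least two linear layers \cite{Jacot,WuMondelli}, and for normalized residual networks as the depth diverges on a fixed dataset \cite{Sukenik}. Shallow ReLU networks have been studied on orthogonally separable data \cite{Min} and through kernels \cite{Kothapalli}. The closest work is that of Hong and Ling \cite{HongLing}, who insert the features of a shallow ReLU network into the UFM objective. For Gaussian mixtures, they give sufficient conditions under which the network realizes the UFM solution, and they observe that it may collapse without generalizing. To our knowledge, no earlier result locates a sharp threshold for NC in a nonlinear network with weight decay, or describes the minimizers on the other side of it.

In this paper, we do both for two-layer ReLU networks. Consider $K$ Gaussian classes in $\R^p$, with $n$ samples each, unit noise and orthogonal means $\mu_k$. As $K\to\infty$, the data enter only through
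\begin{equation*}
\alpha=\frac{\|\mu_k\|_2^2}{2\log K},\qquad \beta=\frac{p}{2n\log K},\qquad R=\sqrt{\alpha+\beta}.
\end{equation*}
We find three nested regions.
\begin{itemize}
\item Collapsed layers \emph{exist} if $\alpha+\beta>R$, and do not if $\alpha+\beta<R$.
\item The \emph{minimizers} collapse, however large the ratio of weight decay to feature penalty, exactly when $\alpha+\beta/2\geqslant R$. We give the threshold for each value of this ratio.
\item Collapse extends to \emph{test data} exactly when $\alpha>R$.
\end{itemize}
We also compute the variability that remains below the threshold, where the UFM solution is no longer a guide. Finally, both predictions of the UFM about encodings are reversed: the simplex ETF appears for a large family of encodings, including low-dimensional ones, while variability collapse depends on the encoding.

Section \ref{sec:prelim} introduces the model. Section \ref{sec:data} states and proves the phase diagram, and Section \ref{sec:encoding} treats the effect of the encoding.

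\section{Preliminaries}
\label{sec:prelim}

There are $N=nK$ samples, and $I_k$ denotes the $n$ indices of class $k$. For $i\in I_k$, the input is $x_i=\mu_k+g_i\in\R^p$, where the $g_i$ are independent standard Gaussian vectors and the $\mu_k$ are orthogonal. We write $\tau:=\sqrt{2\log K}$ and let $K\to\infty$ with
\begin{equation}\label{eq:regime}
n\geqslant K,\quad p\geqslant K,\quad \|\mu_k\|_2^2=\alpha\tau^2,\quad \frac{p}{n\tau^2}\to\beta .
\end{equation}
Here $\alpha,\beta\geqslant0$ are fixed, with $\beta>0$ or $\alpha>1$, and $R:=\sqrt{\alpha+\beta}$. Note that $N/p\to\infty$.

The labels are unit vectors $\bar y_k\in\R^r$, collected in $\bar Y\in\R^{r\times K}$. As in \cite{Massion}, $Y=\bar YC$, where $C\in\{0,1\}^{K\times N}$ assigns samples to classes. We write $\Pi$ for the orthogonal projector onto $1_K^\perp$, and $Y_c:=\bar Y\Pi C$.

\begin{definition}[Incoherent encoding]\label{def:incoherent}
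The encoding is incoherent if $\delta:=\max_{k\neq l}|\bar y_k^\T\bar y_l|$ satisfies $\delta\log^2K\to0$.
\end{definition}

After normalization, this covers one-hot labels, label smoothing and simplex codes, for which $\delta=O(1/K)$. With high probability, it also covers random sign codes of length $r\gg\log^5K$.

The features are $h(x)=(Ux-t)_+\in\R^d$, and $H:=[h(x_1)\cdots h(x_N)]$. We minimize over $(W,b,U,t)$ the objective of \cite{Massion}, with weight decay added on the first layer:
\begin{align}\label{eq:objective}
\mathcal L={}&\frac1{2N}\|WH+b1_N^\T-Y\|_\F^2+\frac{\lambda_W}2\|W\|_\F^2\nonumber\\
&+\frac{\lambda_H}2\|H\|_\F^2+\frac{\lambda_U}2\|U\|_\F^2+\frac{\lambda_b}2\|b\|_2^2 .
\end{align}
Minimizers exist. Indeed, on a sublevel set all parameters are bounded, except for the thresholds of neurons that vanish on the data, and these can be lowered into a bounded range. The coefficient $\lambda_b\geqslant0$ is arbitrary, while
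\begin{equation*}
c:=K\sqrt{n\lambda_W\lambda_H}\quad\text{and}\quad\gamma:=\frac{\lambda_U}{n\tau^2\lambda_H}
\end{equation*}
are fixed positive numbers. Rescaling $W$ and $(U,t)$ by inverse factors changes the coefficients but not $c$, $\gamma$ or our conclusions. In the proofs we thus assume $\lambda_W=n\lambda_H=c/K$. The penalties on $W$, $H$ and $U$ then add up to
\begin{equation}\label{eq:penalty}
\frac{c}{2K}\left(\|W\|_\F^2+\pi\right),\quad \pi:=\frac{\|H\|_\F^2}{n}+\gamma\tau^2\|U\|_\F^2 .
\end{equation}

Let $\bar H=[\bar h_1\cdots\bar h_K]$ contain the class means of the features, and let $\bar H_c:=\bar H\Pi$. The within-class and between-class variabilities are
\begin{equation*}
\tr\Sigma_W=\frac{\|H\|_\F^2}{N}-\frac{\|\bar H\|_\F^2}K,\qquad \tr\Sigma_B=\frac{\|\bar H_c\|_\F^2}K .
\end{equation*}
We write $A\simeq B$ if $\|A-B\|_\F=o(\|A\|_\F)$, and use the following asymptotic forms of the NC properties.
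\begin{itemize}
\item $\NC1$ (Variability collapse): $\tr\Sigma_W/\tr\Sigma_B\to0$.
\item $\NC2$ (Simplex ETF): $\bar H_c\simeq\sigma P\Pi$ for some $\sigma>0$ and some $P\in\R^{d\times K}$ with orthonormal columns.
\item $\NC3'$ (Self-duality up to the encoding): $W\simeq\sigma'\bar Y\bar H_c^\T$ for some $\sigma'>0$.
\end{itemize}
The last property adapts the one introduced in \cite{Massion}, and is the usual $\NC3$ for one-hot labels. A statement holds \emph{with high probability} (w.h.p.) if it holds on events whose probability tends to one. All $o(\cdot)$ and $O(\cdot)$ terms are uniform on these events, and over neurons and minimizers.

\section{From fragments to collapse: the role of data}
\label{sec:data}

\subsection{The phase diagram}

For $\theta\in(0,1]$, define $R_\theta:=\sqrt{\alpha+\beta/\theta}$ and
\begin{equation*}
V(\theta):=\theta(R_\theta-1),\qquad
\omega(\theta):=\left(\frac1\theta+\frac{\gamma}{V(\theta)^2}\right)^{-1},
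\end{equation*}
with $\omega(\theta):=0$ if $V(\theta)\leqslant0$. The function $V(\theta)=\sqrt{\theta(\alpha\theta+\beta)}-\theta$ is concave, and it is positive near $0$. Hence $1/\omega$ is strictly convex on the interval $\{V>0\}$. As $\omega$ is continuous and $\omega(\theta)\leqslant\theta$, it has a unique maximizer $\theta_*$. We set $\omega_*:=\omega(\theta_*)$ and $V_*:=V(\theta_*)$. Since
\begin{equation}\label{eq:Vprime}
V'(\theta)=\frac{\alpha+\beta/(2\theta)}{R_\theta}-1,
\end{equation}
the sign of $(1/\omega)'(1)$ shows that $\theta_*=1$ if and only if
\begin{equation}\label{eq:threshold}
R>1\quad\text{and}\quad R(R-1)^3\geqslant\gamma\,(2R-2\alpha-\beta).
\end{equation}
Finally, let $\chi:=(\alpha-R)/(\alpha+\beta-R)$ if $\alpha>R$, and $\chi:=0$ otherwise.

\begin{theorem}\label{thm:main}
Let $\bar Y$ be incoherent and assume that $\kappa:=c/\sqrt{\omega_*}<1$. Let $d/K\to\infty$, or only $d\geqslant K$ if $\theta_*=1$. Then, w.h.p., $\min\mathcal L=\kappa-\kappa^2/2+o(1)$, and every global minimizer of \eqref{eq:objective} has the following properties.
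\begin{enumerate}
\item[(i)] Its variability ratio is
\begin{equation*}
\frac{\tr\Sigma_W}{\tr\Sigma_B}=\frac1{\theta_*}-1+o(1).
\end{equation*}
Thus $\NC1$ holds if and only if \eqref{eq:threshold} does.
\item[(ii)] $\NC2$ and $\NC3'$ hold, whatever the value of $\theta_*$.
\item[(iii)] On test data,
\begin{equation*}
\sum_{k=1}^K\E_{x\sim\mathcal N(\mu_k,I)}\|h(x)-\chi\bar h_k\|_2^2=o(\|\bar H\|_\F^2).
\end{equation*}
\end{enumerate}
\end{theorem}

The assumption $\kappa<1$ replaces the condition $c<1$ under which the UFM has a nonzero solution \cite{Zhou}. By (iii), test features collapse to a rescaled copy of the training frame when $\alpha>R$. Otherwise they are negligible compared with the training features.

For pure noise ($\alpha=0$), condition \eqref{eq:threshold} reads $(R-1)^3\geqslant\gamma(2-R)$. As $\gamma$ goes from $0$ to $\infty$, the critical dimension therefore moves from
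\begin{equation*}
p=2n\log K\qquad\text{to}\qquad p=8n\log K,
\end{equation*}
and the limit in (i) moves from $(1/\beta-1)_+$ to $(4/\beta-1)_+$. The first value is the Donoho--Tanner threshold for $n$ given points to span a face of the convex hull of $N$ Gaussian points \cite{DonohoTanner}.

The mechanism is as follows. A neuron with unit weight vector needs a threshold of about $\tau$ to stay silent on the other classes. If it points to the mean of a fraction $\theta$ of one class, it reaches the level $\tau R_\theta$ on this fragment, so its average output over the class is $\tau V(\theta)$. The feature penalty favors $\theta=1$, and weight decay favors the maximizer of $V$. Most of the proof consists in showing that no other neuron does better.

We will use one consequence of \eqref{eq:Vprime}. If $\theta_*<1$, then $V'(\theta_*)<0$ and $V'(1)<0$, so that $\alpha<R_{\theta_*}$ and $\alpha<R$. Hence, in all cases,
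\begin{equation}\label{eq:chi}
\chi V_*=(\alpha/R_{\theta_*}-1)_+ .
\end{equation}

\subsection{What one neuron can compute}

We first describe all one-dimensional projections of the data. The next lemma is a many-class version of the Wasserstein bound of Montanari and Zhou \cite{MontanariZhou}. Write $u=u_\parallel+u_\perp$, where $u_\parallel$ is the projection of $u$ onto the span of the $\mu_k$. For a family $v=(v_1,\dots,v_K)$ of random variables, let $\|v\|^2:=\sum_k\E v_k^2$.

\begin{lemma}\label{lem:projection}
W.h.p., the following holds for every unit vector $u$. On an auxiliary probability space, there are random variables $\xi\sim\mathcal N(0,1)$ and $\zeta_1,\dots,\zeta_K$ such that the empirical distribution of $(u^\T x_i)_{i\in I_k}$ is the law of $\xi+\tau\eta_k$, where $\eta_k=s_k+\zeta_k$, $s_k=u^\T\mu_k/\tau$, and
\begin{equation*}
\|s\|_2=\sqrt\alpha\,\|u_\parallel\|_2,\qquad \|\zeta\|\leqslant\sqrt\beta\,\|u_\perp\|_2+o(1).
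\end{equation*}
In particular, $\|\eta\|\leqslant R+o(1)$.
\end{lemma}

\begin{proof}
Let $G=[g_1\cdots g_N]$, and let $g\in\R^N$, $g'\in\R^p$ and $g_0\in\R$ be standard Gaussian, all independent. For any $T\subset S^{p-1}\times\R^N$, Gordon's comparison theorem \cite{Gordon} gives
\begin{multline}\label{eq:gordon}
\Pr\Big(\inf_{(u,z)\in T}\|G^\T u-z\|_2+g_0\geqslant1\Big)\\
\geqslant\Pr\Big(\inf_{(u,z)\in T}\big(\|g-z\|_2+u^\T g'\big)>1\Big).
\end{multline}
It is applied to the processes $v^\T G^\T u+g_0$ and $v^\T g+u^\T g'$, both shifted by $-v^\T z$ and maximized over unit vectors $v$. Their covariances differ by $(1-u^\T u')(1-v^\T v')$, which is nonnegative and vanishes when $u=u'$.

For $z\in\R^N$, let $F(z)^2:=n\sum_k\mathcal W_2^2(\hat P_k(z),\mathcal N(0,1))$, where $\hat P_k(z)$ is the empirical distribution of $(z_i)_{i\in I_k}$ and $\mathcal W_2$ is the Wasserstein distance. The function $F$ is $1$-Lipschitz. For $n$ standard Gaussian samples, $\E\mathcal W_2^2=O(\log\log n/n)$ \cite{BobkovLedoux}. As $n\geqslant K$, we get $\E F(g)^2=O(K\log\log n)=o(n\tau^2)$. The random variable
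\begin{equation*}
Z:=F(g)+(\|g'_\perp\|_2-\sqrt p)_++\|g'_\parallel\|_2
\end{equation*}
thus has mean at most $\E F(g)+1+\sqrt K=o(\tau\sqrt n)$. Choose a deterministic $\Delta=o(\tau\sqrt n)$ with $Z<\Delta-1$ w.h.p., and let
\begin{equation*}
T:=\{(u,z):F(z)\geqslant\sqrt p\,\|u_\perp\|_2+\Delta\}.
\end{equation*}
On $T$, we have $\|g-z\|_2+u^\T g'\geqslant F(z)-F(g)+u^\T g'\geqslant\Delta-Z$. Both sides of \eqref{eq:gordon} therefore tend to one. The event on the left fails if $g_0<1$ and $(u,G^\T u)\in T$ for some $u$. Since $g_0$ is independent of $G$, w.h.p.\ $F(G^\T u)<\sqrt p\,\|u_\perp\|_2+\Delta$ for all $u$. It remains to let $\xi$ and $\xi+\tau\zeta_k$ be the quantile functions of $\mathcal N(0,1)$ and $\hat P_k(G^\T u)$ on $(0,1)$, for which $\|\zeta\|=F(G^\T u)/(\tau\sqrt n)$.
\end{proof}

We work on the event of Lemma \ref{lem:projection} from now on. A \emph{unit neuron} is a function $x\mapsto(u^\T x-t)_+/\tau$ with $\|u\|_2=1$ and $t\in\R$. To it we associate $A_0:=(\xi-t)_+/\tau$ and, for $1\leqslant k\leqslant K$,
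\begin{equation*}
A_k:=\Big(\frac{\xi-t}\tau+\eta_k\Big)_+,\qquad A'_k:=\Big(\frac{\xi-t}\tau+s_k\Big)_+ .
\end{equation*}
Thus $A_k$ is distributed as its output on the training samples of class $k$, and $A_k'$ as its output on a test sample of that class. Its class means and its energy are $m_k:=\E A_k$ and $q:=\|A\|^2$. We also set $\ell^2:=K\,\E A_0^2$, and we call
\begin{equation*}
\mathcal E:=\frac{\|\Pi m\|_2^2}{q+\gamma}
\end{equation*}
the \emph{efficiency} of the neuron.

\begin{lemma}\label{lem:basic}
Uniformly over unit neurons:
\begin{enumerate}
\item[(a)] $\|\Pi m\|_2=O(1)$, $\ell=\sqrt q+O(1)$ and $\|A'\|=\sqrt q+O(1)$;
\item[(b)] if $t\leqslant(1-\epsilon)\tau$ for a fixed $\epsilon\in(0,1)$, then $q-\|m\|_2^2\to\infty$;
\item[(c)] $\|\Pi m\|_1=O(\tau^2\sqrt{q+\gamma})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $|A_k-A_0|\leqslant|\eta_k|$ and $|A_k'-A_0|\leqslant|s_k|$.

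For (b), $q-\|m\|_2^2=\sum_k\Var A_k$, whose square root is at least $\sqrt{K\Var A_0}-\|\eta\|$. The variance of $(\xi-t)_+$ is nonincreasing in $t$. At $t=(1-\epsilon)\tau$, it is at least $\Pr(\xi\leqslant t)\Pr(\xi>t+1)=K^{-(1-\epsilon)^2-o(1)}$. Hence $K\Var A_0\to\infty$.

For (c), both $A_k$ and $A_0$ vanish unless $\xi>t-1/\tau$ or $|\eta_k|>\tau^{-2}$. Therefore,
\begin{equation*}
\sum_k|m_k-\E A_0|\leqslant\|\eta\|\sqrt{K\Pr(\xi>t-1/\tau)}+\tau^2\|\eta\|^2 ,
\end{equation*}
and $\|\Pi m\|_1$ is at most twice the left-hand side. If $t>2\tau$, the square root is at most $1$. If $t\leqslant2\tau$, we use that the Gaussian hazard rate at $y$ is at most $1+y_+$. This gives $\Pr(\xi>t-1/\tau)=O(\Pr(\xi>t+1/\tau))=O(\tau^4\,\E A_0^2)$. The square root is then $O(\tau^2\ell)$, and (a) concludes the proof.
\end{proof}

The next lemma identifies the most efficient neurons.

\begin{lemma}\label{lem:efficient}
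Every unit neuron satisfies $\mathcal E\leqslant\omega_*+o(1)$. If $\mathcal E\to\omega_*$ along a sequence of unit neurons, then, for suitable classes $k$,
\begin{equation}\label{eq:rigid}
\|m-V_*e_k\|_2\to0,\quad q\to\frac{V_*^2}{\theta_*},\quad\|A'-\chi m\|\to0 .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to consider sequences along which $\mathcal E$ stays bounded away from zero. By Lemma \ref{lem:basic}(a), $q$ is then bounded, and by (b), $t\geqslant(1-o(1))\tau$.

Let $B:=\{\xi\leqslant\sqrt\tau\}$, $v_k:=A_k\one_B$ and $\bar v_k:=\E v_k$. We have
\begin{equation*}
\|m-\bar v\|_2\leqslant\sqrt K\,\E A_0+\|\eta\|\sqrt{\Pr(B^c)}\to0,
\end{equation*}
because $\E A_0\leqslant e^{-t^2/2}\leqslant K^{-1+o(1)}$. Set $M:=\|\bar v\|_2$, $Q:=\|v\|^2\leqslant q$ and $\theta:=M^2/Q\leqslant1$. These three numbers stay bounded away from $0$ and $\infty$.

Where $v_k>0$, we have $\eta_k\geqslant v_k+\vartheta$, with $\vartheta:=t/\tau-\tau^{-1/2}\geqslant1-o(1)$. Multiplying by $v_k$, taking expectations and applying Lemma \ref{lem:projection} gives
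\begin{align}
Q+\vartheta\|\bar v\|_1&\leqslant\bar v^\T s+\textstyle\sum_k\E[v_k\zeta_k]\nonumber\\
&\leqslant\sqrt\alpha M\|u_\parallel\|_2+\sqrt{\beta Q}\,\|u_\perp\|_2+o(1)\nonumber\\
&\leqslant MR_\theta+o(1).\label{eq:chain}
\end{align}
After multiplication by $\theta/M$, this reads
\begin{equation}\label{eq:M}
M+\theta\Big(\vartheta\frac{\|\bar v\|_1}{\|\bar v\|_2}-1\Big)\leqslant V(\theta)+o(1).
\end{equation}
So $M\leqslant V(\theta)+o(1)$, and the first claim follows from
\begin{equation*}
\mathcal E=\frac{M^2}{q+\gamma}+o(1)\leqslant\frac{M^2}{M^2/\theta+\gamma}+o(1)\leqslant\omega(\theta)+o(1).
\end{equation*}

Suppose now that $\mathcal E\to\omega_*$. The last display forces $\theta\to\theta_*$, $M\to V_*$ and $q-Q\to0$. Then \eqref{eq:M} forces $t/\tau\to1$ and $\|\bar v\|_1\to V_*$. Since $\max_k\bar v_k\geqslant M^2/\|\bar v\|_1$, the first two limits in \eqref{eq:rigid} follow.

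Moreover, all inequalities in \eqref{eq:chain} are tight up to $o(1)$. The equality cases of the Cauchy--Schwarz inequality give $\|u_\parallel\|_2\to\sqrt\alpha/R_{\theta_*}$ and $\|s-(\alpha/R_{\theta_*})e_k\|_2\to0$. They also show that $\zeta$ is within $o(1)$ of a multiple of $v$. As $v$ vanishes on $B^c$, we get $\|\eta\one_{B^c}\|\to0$. As $A_0$ vanishes on $B$,
\begin{equation*}
\ell\leqslant\|A\one_{B^c}\|+\|\eta\one_{B^c}\|=\sqrt{q-Q}+o(1)\to0 .
\end{equation*}
Hence $\sum_{l\neq k}\E(A_l')^2\leqslant2\ell^2+2\sum_{l\neq k}s_l^2\to0$, while $A_k'$ converges in $L^2$ to $(\alpha/R_{\theta_*}-1)_+$. By \eqref{eq:chi}, this is the third limit.
\end{proof}

\subsection{Networks built from fragments}

We now show that the efficiency $\omega_*$ can be reached on all classes at once. The case $\nu=2$ of the next lemma will be needed in Section \ref{sec:encoding}.

\begin{lemma}\label{lem:construction}
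Fix $\nu\in\{1,2\}$, $\theta\in(0,1]$ and $z,\epsilon>0$. Assume that $\rho:=R_\theta/\sqrt\nu-1>0$, and that either $\theta=1$ or $\alpha\leqslant\sqrt\nu R_\theta$. Partition the classes into groups $\mathcal G$ of size $\nu$, and give each group a target $z_{\mathcal G}\in\R^r$ of norm $z$. Then, w.h.p., there is a network with $b=0$ and $O(K)$ neurons ($K/\nu$ neurons if $\theta=1$) that fits these targets with root mean squared error at most $\epsilon$, and whose penalty \eqref{eq:penalty} is
\begin{equation}\label{eq:cost}
\frac{cz}{\nu\theta}\sqrt{\nu\theta+\gamma/\rho^2}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Fix an integer $J$, with $J=1$ if $\theta=1$. Arrange each class on a circle and take $J$ evenly spaced arcs of $\lceil\theta n\rceil$ consecutive samples. Each sample lies in between $\theta J-2$ and $\theta J+2$ arcs. A \emph{fragment} $S$ is the union of the $j$th arcs of the classes of one group $\mathcal G$, for some $j\leqslant J$. Its mean input is $\bar x_S=\bar\mu_{\mathcal G}+\bar g_S$. With $u_S:=\bar x_S/\|\bar x_S\|_2$, we use the neuron
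\begin{equation*}
h_S(x):=(u_S^\T x-\tau)_+/(\tau\rho),
\end{equation*}
with outgoing weight $z_{\mathcal G}/(\theta J)$.

Let $S'$ denote any fragment from another group. Gaussian and chi-square tail bounds, with a union bound over $O(K^2)$ events, show that w.h.p.\ all of $\bar g_S^\T\mu_l$, $\bar g_S^\T\bar g_{S'}$ and $\|\bar g_S\|_2^2-p/|S|$ are $O(\tau^2/\sqrt n)$. Call this event $\Omega$. On $\Omega$, for $k\in\mathcal G$ and $l\notin\mathcal G$,
\begin{gather}
\frac{\|\bar x_S\|_2}\tau\to1+\rho,\qquad\frac{u_S^\T\mu_k}\tau\to\frac{\alpha}{\sqrt\nu R_\theta},\label{eq:own}\\
|u_S^\T\mu_l|\leqslant\tau^{-1},\qquad|u_S^\T u_{S'}|\leqslant\tau^{-2}.\label{eq:other}
\end{gather}
We claim that $\Delta_i:=\sum_S|h_S(x_i)-\one_{i\in S}|$ satisfies $\E[\Delta_i^2\one_\Omega]\to0$, uniformly in $i$.

Consider first the $J$ fragments from the group of $i$. The vector $u_S$ is independent of $g_i-\bar g_S$ if $i\in S$, and of $g_i$ if $i\notin S$. By \eqref{eq:own} and the assumption on $\theta$, each of these $J$ terms is at most $o(1)+|\xi|/(\tau\rho)$, where $\xi$ is centered Gaussian with variance at most $1$.

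The other fragments are jointly independent of $g_i$. Condition on their vectors $u_S$, assuming that they satisfy \eqref{eq:other}. The variables $\xi_S:=u_S^\T g_i$ are then standard Gaussian, with correlation at most $\tau^{-2}$ across groups, and $\tau\rho\,h_S(x_i)\leqslant L_S:=(\xi_S+\tau^{-1}-\tau)_+$. Both $y_+$ and $y_+^2$ are at most $e^{\tau y}$, so that
\begin{equation*}
\E L_S^2\leqslant e/K,\qquad\E[L_SL_{S'}]\leqslant e^3/K^2 .
\end{equation*}
Hence $\E(\sum_SL_S)^2\leqslant(e+e^3)J^2$. Dividing by $\tau^2\rho^2$ proves the claim.

By Markov's inequality, $\sum_i\Delta_i^2=o(N)$ w.h.p. The output error on sample $i$ is at most $z(2+\Delta_i)/(\theta J)$, and at most $z\Delta_i$ if $\theta=1$. For $J$ large enough, this gives the required fit. Finally,
\begin{equation*}
\|W\|_\F^2=\frac{JK}\nu\frac{z^2}{\theta^2J^2},\quad\pi=\frac{JK}\nu\Big(\nu\theta+\frac\gamma{\rho^2}+o(1)\Big).
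\end{equation*}
Rescaling the two layers by inverse factors turns \eqref{eq:penalty} into $c\|W\|_\F\sqrt\pi/K$, which is \eqref{eq:cost}.
\end{proof}

\subsection{From neurons to minimizers}

The lemmas are combined through a dual certificate, as in the convex formulation of wide networks \cite{Bach}. For any encoding, any parameters and any $\kappa>0$, completing two squares gives
\begin{align}\label{eq:identity}
\mathcal L={}&\Big(\kappa-\frac{\kappa^2}2\Big)\frac{\|Y_c\|_\F^2}N+\frac{\lambda_b}2\|b\|_2^2\nonumber\\
&+\frac1{2N}\|WH+b1_N^\T-Y+\kappa Y_c\|_\F^2\nonumber\\
&+\frac c{2K}\Big\|W-\frac\kappa c\bar Y\bar H_c^\T\Big\|_\F^2\nonumber\\
&+\frac c{2K}\Big(\pi-\frac{\kappa^2}{c^2}\|\bar Y\bar H_c^\T\|_\F^2\Big).
\end{align}
Here we used $\langle WH+b1_N^\T,Y_c\rangle=n\langle W,\bar Y\bar H_c^\T\rangle$ and $\langle Y,Y_c\rangle=\|Y_c\|_\F^2$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
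\emph{Step 1: the optimal value.} Apply Lemma \ref{lem:construction} with $\nu=1$, $\theta=\theta_*$ and targets $(1-\kappa)\bar y_k$. The penalty tends to $c(1-\kappa)/\sqrt{\omega_*}=\kappa(1-\kappa)$. As $\epsilon$ is arbitrary, $\min\mathcal L\leqslant\kappa-\kappa^2/2+o(1)$ w.h.p.

Consider a minimizer. Comparison with the zero network gives $\|W\|_\F^2+\pi=O(K)$. Its $j$th neuron is $a_j:=\tau\|u_j\|_2$ times a unit neuron, with statistics $m_j$, $q_j$ and $\mathcal E_j$. It contributes the row $a_jm_j^\T$ to $\bar H$, and $\pi_j:=a_j^2(q_j+\gamma)$ to $\pi$. A neuron with $u_j=0$ is constant and contributes nothing to $\bar H_c$. We let $\pi_j$ be its contribution to $\pi$ and set $\mathcal E_j:=0$.

For every $v\in\R^K$,
\begin{equation}\label{eq:coherence}
\big|\|\bar Yv\|_2^2-\|v\|_2^2\big|\leqslant\delta\|v\|_1^2 .
\end{equation}
Hence $\|Y_c\|_\F^2/N\to1$. Since $\delta\tau^4\to0$, Lemma \ref{lem:basic}(c) also gives $\|\bar Y\bar H_c^\T\|_\F^2=\sum_j\pi_j(\mathcal E_j+o(1))$. The last line of \eqref{eq:identity} is thus
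\begin{equation*}
\frac c{2K}\sum_j\pi_j\Big(1-\frac{\mathcal E_j}{\omega_*}\Big)+o(1),
\end{equation*}
which is at least $-o(1)$ by Lemma \ref{lem:efficient}. This proves the formula for $\min\mathcal L$, and shows that each of the last three lines of \eqref{eq:identity} is $o(1)$. The last two give
\begin{gather}
\textstyle\sum_j\pi_j|\mathcal E_j-\omega_*|=o(K),\label{eq:R1}\\
\|W-(\kappa/c)\bar Y\bar H_c^\T\|_\F^2=o(K).\label{eq:R2}
\end{gather}
Averaging the residual in the second line over each class and centering gives $\|W\bar H_c-a\bar Y\Pi\|_\F^2=o(K)$, with $a:=1-\kappa$. In particular,
\begin{equation}\label{eq:R3}
\textstyle\sum_k|\bar y_k^\T W\bar H_ce_k-a|=o(K).
\end{equation}
The rest of the proof uses only \eqref{eq:R1}--\eqref{eq:R3}, with $a>0$, and the bound $\|W\|_\F^2+\pi=O(K)$.

\emph{Step 2: training and test variability.} By \eqref{eq:R3},
\begin{equation*}
(a-o(1))K\leqslant\|W\|_\F\|\bar Y\bar H_c^\T\|_\F=O(\|W\|_\F\sqrt\pi).
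\end{equation*}
So $\|W\|_\F^2$ and $\pi$ are both of exact order $K$, and \eqref{eq:R2} is $\NC3'$.

By \eqref{eq:R1}, there is a sequence $\epsilon_K\to0$ such that the neurons with $|\mathcal E_j-\omega_*|>\epsilon_K$ contribute $o(K)$ to $\pi$, and hence to $\|H\|_\F^2/n$ and $\|\bar H\|_\F^2$. Call the other neurons \emph{regular}. They satisfy \eqref{eq:rigid} uniformly, each for some class $k(j)$. Let $\Lambda$ be the sum of $a_j^2$ over regular neurons, which is of exact order $K$. Up to $o(K)$,
\begin{equation*}
\frac{\|H\|_\F^2}n=\frac{\Lambda V_*^2}{\theta_*},\qquad\|\bar H\|_\F^2=\|\bar H_c\|_\F^2=\Lambda V_*^2 ,
\end{equation*}
which proves (i). Neuron $j$ contributes $o(\pi_j)$ to the sum in (iii) if it is regular. Otherwise it contributes $O(\pi_j)$, by Lemma \ref{lem:basic}(a) or because it is constant. This proves (iii).

\emph{Step 3: the frame.} Let $D\in\R^{d\times K}$ have $j$th row $a_jV_*e_{k(j)}^\T$ if neuron $j$ is regular, and zero otherwise. Its columns have disjoint supports, so $D=P\diag(\sigma_1,\dots,\sigma_K)$ for some $\sigma_k\geqslant0$ and some $P$ with orthonormal columns. Moreover, $\|\bar H_c-D\|_\F^2=o(K)$. It remains to show that the $\sigma_k$ are nearly equal.

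By Lemma \ref{lem:basic}(c), the $j$th row of $\bar H_c-D$ has $\ell_1$ norm $O(\tau^2\sqrt{\pi_j})$. Thus \eqref{eq:coherence} gives $\|\bar YS(\bar H_c-D)^\T\|_\F^2=o(K)$, uniformly over diagonal sign matrices $S$. Together with \eqref{eq:R2}, this yields
\begin{align*}
\textstyle\sum_kS_{kk}\,\bar y_k^\T W\bar H_ce_k&=\langle W,\bar YS\bar H_c^\T\rangle\\
&=(\kappa/c)\langle\bar YD^\T,\bar YSD^\T\rangle+o(K)\\
&=(\kappa/c)\textstyle\sum_kS_{kk}\,\sigma_k^2+o(K).
\end{align*}
Let $\sigma:=\sqrt{ac/\kappa}$, and choose $S_{kk}$ to be the sign of $\sigma_k-\sigma$. By \eqref{eq:R3},
\begin{equation*}
\textstyle\sum_k(\sigma_k-\sigma)^2\leqslant\sum_k|\sigma_k^2-\sigma^2|=o(K).
\end{equation*}
Hence $\bar H_c\simeq\sigma P$, and multiplying by $\Pi$ gives $\NC2$.
\end{proof}

Step 1 shows that the outputs approach $(1-\kappa)Y$ in mean square. The fraction of misclassified training samples therefore tends to zero in every phase, including those where $\NC1$ fails. The phase diagram is also not specific to the MSE loss.

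\begin{corollary}\label{cor:CE}
Take one-hot labels and $b=0$, and replace the first term of \eqref{eq:objective} by the average cross-entropy of the logits $Wh(x_i)$. Under the assumptions of Theorem \ref{thm:main}, w.h.p.\ every global minimizer satisfies (i)--(iii).
\end{corollary}

\begin{proof}
Divide the objective by $\log K$ and write the classifier as $(\log K)W$. This leaves $c$ and $\gamma$ unchanged, so we may again assume \eqref{eq:penalty}. The loss of a sample of class $k$ is now a $\sqrt2$-Lipschitz function of $Wh(x_i)$, whose value at $e_k$ tends to zero. Lemma \ref{lem:construction} with targets $e_k$ gives $\min\mathcal L\leqslant\kappa+o(1)$.

Since the loss is invariant under a common shift of the logits, a minimizer satisfies $\Pi W=W$. For $i\in I_k$, let $f_i:=e_k^\T Wh(x_i)$. By Jensen's inequality and nonnegativity, the loss of this sample is at least
\begin{equation*}
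(1-f_i)_+\geqslant\kappa(1-f_i)+\min(\kappa,1-\kappa)|1-f_i| .
\end{equation*}
As $\sum_if_i=n\langle W,\bar H_c^\T\rangle$, the objective is at least the sum of $\kappa$, the last two lines of \eqref{eq:identity}, and $\min(\kappa,1-\kappa)\sum_i|1-f_i|/N$. This gives \eqref{eq:R1}, \eqref{eq:R2} and $\sum_k|e_k^\T W\bar h_k-1|=o(K)$. By \eqref{eq:R1} and Lemma \ref{lem:efficient}, $\|\bar H-\bar H_c\|_\F^2=o(K)$. So \eqref{eq:R3} holds with $a=1$, and Steps 2 and 3 apply.
\end{proof}

\section{Impact of the encoding in a ReLU layer}
\label{sec:encoding}

\subsection{Robustness of the simplex ETF ($\NC2$)}

In the UFM, optimal features satisfy $HH^\T\propto W^\T W$ \cite{Massion}, so their rank is at most the label dimension $r$. For a random code of length $r=\lceil\log^6K\rceil$, they are far from any simplex ETF. By Theorem \ref{thm:main}, the network approaches a simplex ETF nonetheless. The link between the geometries of labels and features conjectured in \cite{Massion} for the UFM thus does not carry over to these networks.

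The reason is that a collapsed neuron can respond to only a few classes. This holds for every layer, whatever the loss, the regularization or the training algorithm.

\begin{proposition}\label{prop:sparse}
There is a constant $L=L(\alpha,\beta)$ such that, w.h.p., the following holds for every width $d$ and every $(U,t)$. By setting entries of $\bar H$ to zero, one obtains a matrix $D$ with at most $\lfloor\alpha+\beta\rfloor$ nonzero entries per row such that
\begin{equation*}
\|\bar H_c-D\Pi\|_\F^2\leqslant LK\tr\Sigma_W .
\end{equation*}
In particular, if $\alpha+\beta<1$, then $\tr\Sigma_B\leqslant L\tr\Sigma_W$ and no ReLU layer satisfies $\NC1$.
\end{proposition}

\begin{proof}
Both sides are sums over neurons and scale in the same way, so it suffices to treat one unit neuron. For it, $K\tr\Sigma_W=\sum_k\Var A_k$. Fix $\epsilon\in(0,1)$ with $(\lfloor R^2\rfloor+1)(1-\epsilon)^3>R^2$. If $t\leqslant(1-\epsilon)\tau$, the zero row works by Lemma \ref{lem:basic}(a) and (b).

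Otherwise, keep the entries $m_k$ for which $\Pr(A_k>0)>1-\epsilon$. On $\{A_k>0,\ \xi\leqslant\sqrt\tau\}$ we have $\eta_k>1-\epsilon-\tau^{-1/2}$, so each such class satisfies $\E\eta_k^2\geqslant(1-\epsilon)^3-o(1)$. As $\|\eta\|\leqslant R+o(1)$, there are at most $\lfloor R^2\rfloor$ of them. For the other classes, the Cauchy--Schwarz inequality gives $m_k^2\leqslant(1-\epsilon)\E A_k^2$, and hence $m_k^2\leqslant\Var A_k/\epsilon$.
\end{proof}

The condition $\alpha+\beta<1$ is sharp, since \eqref{eq:threshold} holds for small $\gamma$ as soon as $\alpha+\beta>1$.

\subsection{Failure of variability collapse ($\NC1$) for correlated labels}

When $1<\alpha+\beta<2$, a neuron can cover one class, but only fragments of two. If two labels are similar, sharing a neuron between their classes may be worth the resulting variability. We say that an encoding is \emph{$\varrho$-paired} if the classes are matched in pairs, and $\bar y_k^\T\bar y_l$ equals $\varrho$ within a pair and $0$ across pairs.

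\begin{theorem}\label{thm:paired}
Let $\varrho,c\in(0,1)$, let $K$ be even, let $d/K\to\infty$, and assume that
\begin{equation}\label{eq:strip}
\frac{2-\alpha}{1+\varrho}<\beta<2-\alpha .
\end{equation}
For every sufficiently small $\gamma>0$, there is $\epsilon>0$ such that, w.h.p., the global minimizers of \eqref{eq:objective} behave as follows.
\begin{itemize}
\item With one-hot labels, all of them satisfy $\NC1$.
\item With a $\varrho$-paired encoding, all of them satisfy $\tr\Sigma_W>\epsilon\tr\Sigma_B$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:strip}, $1<R^2<2$. For small $\gamma$, condition \eqref{eq:threshold} holds and $\omega_*=\omega(1)>c^2$. The first claim thus follows from Theorem \ref{thm:main}.

For the second, choose $\theta$ with $1/(1+\varrho)<\theta<\beta/(2-\alpha)$. Then $\theta<1$ and $\sqrt2R_\theta>2>\alpha$. We place two networks from Lemma \ref{lem:construction} side by side. The first uses $\nu=1$, whole classes, and targets $(1-c)\bar y_k$. The second uses $\nu=2$, the fraction $\theta$, and the target $w(\bar y_k+\bar y_l)$ for the pair $\{k,l\}$, where $w>0$. Up to errors that can be made arbitrarily small by taking $\gamma$ small and $K$ large, the loss is
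\begin{equation*}
\tfrac12\|c\bar y_k-w(\bar y_k+\bar y_l)\|_2^2=\tfrac{c^2}2-(1+\varrho)(cw-w^2),
\end{equation*}
and the two penalties are $c(1-c)$ and $cw\sqrt{(1+\varrho)/\theta}$. Since $\theta(1+\varrho)>1$, their sum is smaller than $c-c^2/2$ for small $w$. Hence there is $\epsilon_0>0$ such that, for small $\gamma$, w.h.p.
\begin{equation}\label{eq:better}
\min\mathcal L\leqslant c-c^2/2-\epsilon_0 .
\end{equation}

Now consider any network with $\tr\Sigma_W\leqslant\epsilon\tr\Sigma_B$, so that $K\tr\Sigma_W\leqslant\epsilon\pi$. The matrix $D$ of Proposition \ref{prop:sparse} has at most one nonzero entry per row, and $\|D\|_\F^2\leqslant\pi$. As $\|\bar Y\Pi e_k\|_2\leqslant1$ and $\|\bar Y\|_2\leqslant\sqrt2$, we obtain
\begin{equation*}
\|\bar Y\bar H_c^\T\|_\F\leqslant\|D\|_\F+\sqrt{2L\epsilon\pi}\leqslant(1+\sqrt{2L\epsilon})\sqrt\pi .
\end{equation*}
With $\kappa=c/(1+\sqrt{2L\epsilon})$, the last line of \eqref{eq:identity} is nonnegative. Since $\|Y_c\|_\F^2/N\to1$, it follows that $\mathcal L\geqslant\kappa-\kappa^2/2-o(1)$. For small $\epsilon$, this exceeds the bound \eqref{eq:better}, so the network is not a minimizer.
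\end{proof}

The region \eqref{eq:strip} is nonempty for every $\varrho>0$. In it, the inputs, the architecture and the regularization can be kept fixed, and the encoding alone decides whether the variability collapses.

\section{Conclusion}

We determined the phase diagram of NC for regularized two-layer ReLU networks on Gaussian mixtures with many classes. The existence of collapsed features, their optimality and their extension to test data have distinct sharp thresholds. Below the optimality threshold, the remaining variability is given by a one-dimensional optimization problem. Unlike in the UFM, the simplex ETF is shared by all incoherent encodings, while variability collapse depends on the encoding.

Our results concern global minimizers rather than training dynamics, and the NC properties hold in a mean-square sense as $K\to\infty$. Theorems \ref{thm:main} and \ref{thm:paired} also keep the feature penalty of the UFM. For weight decay alone ($\lambda_H=0$), Proposition \ref{prop:sparse} still rules out collapse when $\alpha+\beta<1$, but we have not determined the threshold in that case.

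\begin{thebibliography}{99}

\bibitem{Bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.}, 18(19), 2017.

\bibitem{BobkovLedoux} S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.}, 261(1259), 2019.

\bibitem{DonohoTanner} D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.}, 22(1):1--53, 2009.

\bibitem{Fang} C. Fang, H. He, Q. Long, and W. J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. \emph{Proc. Natl. Acad. Sci.}, 118(43), 2021.

\bibitem{Gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50(4):265--289, 1985.

\bibitem{HongLing} W. Hong and S. Ling. Beyond unconstrained features: Neural collapse for shallow neural networks with general data. arXiv:2409.01832, 2024.

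\bibitem{Hui} L. Hui, M. Belkin, and P. Nakkiran. Limitations of neural collapse for understanding generalization in deep learning. arXiv:2202.08384, 2022.

\bibitem{Jacot} A. Jacot, P. S\'uken\'ik, Z. Wang, and M. Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. In \emph{ICLR}, 2025.

\bibitem{Kothapalli} V. Kothapalli and T. Tirer. Kernel vs.\ kernel: Exploring how the data structure affects neural collapse. arXiv:2406.02105, 2024.

\bibitem{Massion} B. Massion, R. Makhlouf, and E. Massart. The role of class encoding in neural collapse. arXiv:2606.00344, 2026.

\bibitem{Min} H. Min, Z. Zhu, and R. Vidal. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. In \emph{NeurIPS}, 2025.

\bibitem{Mixon} D. G. Mixon, H. Parshall, and J. Pi. Neural collapse with unconstrained features. \emph{Sampl. Theory Signal Process. Data Anal.}, 20, 2022.

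\bibitem{MontanariZhou} A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.

\bibitem{Papyan} V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{Proc. Natl. Acad. Sci.}, 117(40):24652--24663, 2020.

\bibitem{Sukenik} P. S\'uken\'ik, C. H. Lampert, and M. Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. arXiv:2505.15239, 2025.

\bibitem{Tirer} T. Tirer and J. Bruna. Extended unconstrained features model for exploring deep neural collapse. In \emph{ICML}, 2022.

\bibitem{WuMondelli} D. Wu and M. Mondelli. Neural collapse beyond the unconstrained features model: Landscape, dynamics, and generalization in the mean-field regime. In \emph{ICML}, 2025.

\bibitem{Zhou} J. Zhou, X. Li, T. Ding, C. You, Q. Qu, and Z. Zhu. On the optimization landscape of neural collapse under MSE loss: Global optimality with unconstrained features. In \emph{ICML}, 2022.

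\bibitem{Zhu} Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, and Q. Qu. A geometric analysis of neural collapse with unconstrained features. In \emph{NeurIPS}, 2021.

\end{thebibliography}

\end{document}
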